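# When the Random-Graph Approximation Bounds a Euclidean Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Euclidean random matrix with vanishing row sums can be approximated by a matrix on a random graph, whose resolvent obeys a closed equation. We ask whether the error has a definite sign. For uncorrelated particles joined by nonnegative, integrable scalar springs it does, in every dimension and at every density. On the whole negative real axis, the local stiffness is dominated by its random-graph counterpart in the increasing concave order, and the mean resolvents are strictly ordered. The proof extends Hammersley's site–bond inequality from connectivity to the conductance of any finite network. The domination holds for repulsive liquids if the equation uses the activity times the pair Boltzmann factor, and can fail if it uses the true pair density. For uncorrelated particles with bounded, finite-range central springs in two or more dimensions, the random graph has strictly too few zero modes, but the error in the resolvent can change sign.

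***Introduction.*** In 1961 Hammersley [1] proved that diluting the sites of a network disconnects it at least as effectively as diluting its bonds. In the same year Gilbert [2] bounded the clusters formed by random points in the plane by a branching process. In percolation, therefore, a tree provides a bound as well as an estimate. Trees have been just as popular in the spectral theory of disordered systems [3], but there they are normally used without control of the error. For Euclidean random matrices (ERMs) [4], the tree equation was derived by Ciliberti, Grigera, Martín-Mayor, Parisi and Verrocchio [5]. It is exact for a *scrambled* matrix, in which the springs of a liquid are reassigned to random pairs of particles. They found numerically that scrambling produces too many unstable modes near freezing. In this Letter we ask whether the error made by scrambling has a definite sign.

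Rigorous results on ERM spectra mostly concern limits, such as high density [6] or high dimension [7]. A graph can always be compared with its universal cover [8]. However, the cover of a geometric graph retains the correlations between neighboring degrees, so it does not obey the equation of Ref. [5]. The refinements of Hammersley's inequality in Refs. [9–11] compare connection probabilities and percolation thresholds.

We extend that inequality to conductance and to rigidity. It follows that scrambling stiffens every ideal gas of nonnegative, integrable scalar springs, with no small parameter. We then determine how much of this survives for repulsive liquids and for central springs. Our results concern the resolvent at negative real arguments and the spectrum at zero. They do not locate the mobility edge, nor do they cover the sign-indefinite $3\times3$ Hessians simulated in Ref. [5].

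***ERMs and their scrambling.*** Take particles at points $x_i\in\mathbb R^d$, one of which, $o$, is at the origin. Given an even measurable function $f\ge0$, define the matrix $M$ by

$$\langle u,Mu\rangle=\sum_{i<j}\big[b_{ij}\cdot(u_i-u_j)\big]^2 .\tag{1}$$

For *scalar springs*, $u_i\in\mathbb R$ and $b_{ij}=\sqrt{f(x_i-x_j)}$. For *central springs*, $u_i\in\mathbb R^d$ and $b_{ij}$ is the vector of that length along $x_i-x_j$. Let $k\in\{1,d\}$ be the number of components of $u_i$. A pair with $f>0$ is called a bond.

Scrambling can be carried out gradually. Fix $\zeta>0$ and an even function $\kappa:\mathbb R^d\to[0,1]$, put $m=\zeta\kappa$, and assume throughout that

$$0<\int m(r)f(r)\,dr<\infty .$$

For $0<p\le1$, let $H_p$ be the network formed by $o$ and a Poisson process of density $\zeta/p$, in which each bond is kept independently with probability $p\,\kappa(x_i-x_j)$. For every $p$, the neighbors of $o$ form a Poisson process of intensity $m$ on $\{f>0\}$. The *ideal gas* of density $\rho$ is the case $\kappa=1$, $\zeta=\rho$, and its ERM is the matrix of $H_1$.

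The random graph is described by the tree $H_*$, in which every particle independently has children at relative positions given by this same Poisson process. The choice made in Ref. [5] is $m=\rho g^{(2)}$, with $g^{(2)}$ the pair correlation function.

If $f$ has compact support, $H_p$ *converges locally* to $H_*$ as $p\to0$. By this we mean that, for each $t$, the part within $t$ bonds of $o$ converges in total variation. To see it, explore $H_p$ one particle at a time. After $n$ particles have been explored, the new neighbors of the next one form a Poisson process of intensity between $(1-p)^nm$ and $m$. Each additional bond between particles already found has probability at most $p$. Any fixed number of generations of $H_*$ is finite, so the two explorations can be coupled to agree with probability tending to one.

***The resolvent and its equation.*** For $s>0$, the *stiffness* of a finite network is the $k\times k$ matrix $C=\big([(s+M)^{-1}]_{oo}\big)^{-1}$. In the notation of Ref. [5], $C=-R_{oo}(-s)^{-1}$. Equivalently,

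$$e\cdot Ce=\min\Big\{s\sum_i|u_i|^2+\langle u,Mu\rangle:\ u_o=e\Big\}.\tag{2}$$

Thus $C$ increases when particles or bonds are added, and $s\le C\le s+\sum_jb_{oj}b_{oj}^T$.

For an infinite network we define $C$ as the increasing limit over finite subnetworks. By monotone convergence of quadratic forms, $C^{-1}$ is then the diagonal resolvent of the self-adjoint operator defined by (1) on its maximal form domain. The density of states (DOS) $g$, normalized to total mass $k$, is determined by

$$G(s)=\mathbb E\operatorname{Tr}C^{-1}=\int\frac{g(d\lambda)}{s+\lambda}.$$

We write $C_*$, $G_*$ and $g_*$ for these quantities on $H_*$.

On the tree, minimizing (2) branch by branch gives

$$C=s+\sum_j\frac{b_jb_j^T}{1+a_j},\qquad a_j=b_j\cdot C_j^{-1}b_j .\tag{3}$$

The sum runs over the children of the root, and the $C_j$ are independent copies of $C$. This is the central equation of Ref. [5] for our springs at $z=-s$. Its iterates, started from $C=s$ as in that work, increase to $C_*$.

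We shall repeatedly use Mecke's formula [12]: for a Poisson process $\eta$ of intensity $m$ and $h\ge0$,

$$\mathbb E\sum_{x\in\eta}h(x,\eta\setminus x)=\int\mathbb E\,h(x,\eta)\,m(x)\,dx .$$

Let $C^{(j)}$ be the right side of (3) without its $j$th term, and put $a_j'=b_j\cdot(C^{(j)})^{-1}b_j$. Multiply (3) by $C^{-1}$, take the trace and use the rank-one inversion formula. The result is a form of Foster's sum rule for resistor networks,

$$k-s\operatorname{Tr}C^{-1}=\sum_j\frac{b_j\cdot C^{-1}b_j}{1+a_j}=\sum_j\frac{a'_j}{1+a_j+a'_j}.\tag{4}$$

Mecke's formula turns $a_j,a_j'$ into variables $a,a'$ that are independent and identically distributed, given the position $r$ of the child. After symmetrizing, every solution of (3) therefore satisfies

$$k-s\,\mathbb E\operatorname{Tr}C^{-1}=\frac12\int m(r)\,\mathbb E\,\frac{a+a'}{1+a+a'}\,dr .\tag{5}$$

The iterates of (3) started from $C=\infty$, which correspond to clamping a distant generation, decrease to a solution $\bar C\ge C_*$. The left side of (5) is strictly increasing in $C$, while the right side is nonincreasing. Hence $\bar C=C_*$: free and clamped boundaries give the same answer.

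***Removing sites and removing bonds.*** A scalar stiffness is an electrical conductance. It is measured between $o$ and a ground $o'$ joined to every particle by a conductance $s$. We therefore consider an arbitrary finite network with conductances $w_e>0$, two terminals $o,o'$, and effective conductance $C$ between them. *Site dilution* keeps each non-terminal vertex independently with probability $p$. *Bond dilution* keeps each edge not incident to $o'$ independently with probability $p$.

**Theorem 1.** *If $\phi$ is nondecreasing and concave on an interval containing all possible values of $C$, then*

$$\mathbb E^{\rm site}_p\,\phi(C)\le\mathbb E^{\rm bond}_p\,\phi(C).$$

Hammersley's inequality is the case $\phi(C)=\mathbf 1_{C>0}$. The case $\phi(C)=C$ says that site dilution leaves no more conductance than bond dilution, as is familiar from lattice simulations [13]. The proof combines a cycle decomposition used in the theory of network flows [14] with the interpolation through mixed percolation of Refs. [9,10].

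*Proof.* Let $\Delta_x$ and $\Delta_e$ be the losses of conductance caused by deleting a non-terminal vertex $x$ or an edge $e$. Let $I$ be the current when $o$ has potential 1 and $o'$ has potential 0. Write $e\to x$ if a nonzero current enters $x$ through $e$. We first show that

$$\sum_{e\to x}\Delta_e\le\Delta_x .\tag{6}$$

A *flow* $\theta$ is an antisymmetric edge function that is conserved at all non-terminal vertices. Let $\mathcal E(\theta)=\sum_e\theta_e^2/w_e$ be its energy and $J(\theta)$ its net outflow from $o$. Summation by parts gives $\sum_eI_e\theta_e/w_e=J(\theta)$, so

$$2J(\theta)-\mathcal E(\theta)=C-\mathcal E(I-\theta).$$

Thus $C$ is the maximum of the left side over all flows. Deleting a set $F$ of edges restricts this maximum to flows that vanish on $F$. The loss of conductance is consequently

$$\min\{\mathcal E(\theta):\ \theta\text{ a flow},\ \theta=I\text{ on }F\}.\tag{7}$$

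Let $\theta$ attain (7) when $F$ is the set of edges at $x$, so that $\mathcal E(\theta)=\Delta_x$. Once the terminals are identified, $\theta$ is a circulation. It is therefore a positive combination of simple directed cycles, each of which follows the direction of $\theta$ on all its edges.

For $e\to x$, let $\theta^e$ be the part carried by the cycles through $e$. It is a flow equal to $I$ on $e$, so $\Delta_e\le\mathcal E(\theta^e)$ by (7). A simple cycle enters $x$ at most once, so $\sum_{e\to x}|\theta^e|\le|\theta|$ on every edge. Hence $\sum_{e\to x}\mathcal E(\theta^e)\le\mathcal E(\theta)$, which proves (6).

The function $\psi(y)=\phi(C)-\phi(C-y)$ is nondecreasing and convex with $\psi(0)=0$, and is therefore superadditive. No current enters $o$, and edges without current have $\Delta_e=0$. Applying $\psi$ to (6) and summing over $x$ gives

$$\sum_{e\not\ni o'}\psi(\Delta_e)\le\sum_{x\ne o,o'}\psi(\Delta_x).\tag{8}$$

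Now keep sites with probability $\sigma$ and bonds with probability $\tau$, and let $\Phi(\sigma,\tau)$ be the mean of $\phi(C)$. Differentiating this polynomial gives

$$\sigma\,\partial_\sigma\Phi=\mathbb E\sum_{x\ne o,o'}\psi(\Delta_x),\qquad \tau\,\partial_\tau\Phi=\mathbb E\sum_{e\not\ni o'}\psi(\Delta_e),\tag{9}$$

where the sums refer to the diluted network. By (8), $\Phi(\sigma,p/\sigma)$ is nondecreasing for $p\le\sigma\le1$. So $\Phi(p,1)\le\Phi(1,p)$. ∎

***The bound.*** Write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every continuous, nondecreasing, concave $\phi$ on $[s,\infty)$. This is the increasing concave order. The choice $\phi(C)=-C^{-n}$ shows that it compares all positive moments of the resolvent $1/C$ at once.

**Theorem 2.** *For scalar springs, every $s>0$ and $0<p<p'\le1$,*

$$C(H_{p'})\preceq C(H_p)\preceq C_* .\tag{10}$$

*For the ideal gas, moreover, $G(s)>G_*(s)$ for every $s>0$.*

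*Proof.* As in continuum percolation [11], we use the fact that a site-diluted Poisson process is again Poisson. In a finite box, take density $\zeta/p$ and keep bonds with probability $p'\kappa$. Site dilution with parameter $p/p'$ turns this network into $H_{p'}$, and bond dilution with the same parameter turns it into $H_p$. Apply Theorem 1 to each realization and let the box grow. Monotone convergence gives the first inequality in (10).

For the second, suppose first that $f$ has compact support. By (2), clamping all particles at graph distance at least $t$ from $o$ can only increase the stiffness. As $p\to0$, the clamped stiffness converges in law to the $t$th iterate of (3) started from $\infty$. It is bounded by $s$ plus the sum of the spring constants at $o$. This sum is integrable and its law does not depend on $p$, so the means of $\phi$ converge too. Letting $t\to\infty$ and using $\bar C=C_*$, we obtain

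$$\limsup_{p\to0}\mathbb E\phi(C(H_p))\le\mathbb E\phi(C_*).$$

The monotonicity in $p$ now gives (10). For general $f$, discard all bonds longer than $\ell$, which can only lower $C_*$, and let $\ell\to\infty$.

We turn to strictness for the ideal gas. Put $w_x=f(x)$, and let $D_x$ be the sum of the spring constants at $x$. Let $C_x$ be the stiffness of $x$ in the infinite system with $o$ removed. In a finite box, let $u$ minimize (2) with $u_o=1$, and put $I_x=w_x(1-u_x)$. Let $\Gamma$ be the matrix $(s+M)^{-1}$ of the box with $o$ removed. The equations for the minimum read

$$C=s+\sum_xI_x,\qquad u_x=\sum_y\Gamma_{xy}I_y .$$

The maximum principle gives $0\le u_y\le D_y/(s+D_y)$, so $I_y\ge w_ys/(s+D_y)$. Since $\Gamma_{xx}\ge1/C_x$, it follows that

$$I_x\le\frac{w_xC_x}{w_x+C_x}\Big(1-\sum_{y\ne x}\Gamma_{xy}I_y\Big).\tag{11}$$

All terms in the random-walk expansion of $\Gamma$ are nonnegative. A path from $x$ to $y$ that avoids $o$ contributes at least $\prod_ew_e/\prod_z(s+D_z)$, the products running over its bonds and vertices. Hence, if $o$ lies on a cycle, the sum in (11) stays bounded away from zero for some neighbor $x$ as the box grows.

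The origin lies on a four-cycle with positive probability, because $\int(f*f)^2>0$. Sum (11) over $x$, pass to the infinite system and use Mecke's formula. This gives

$$\mathbb EC<s+\rho\int\mathbb E\,\frac{f(r)\,C}{f(r)+C}\,dr\le s+\rho\int\mathbb E\,\frac{f(r)\,C_*}{f(r)+C_*}\,dr=\mathbb EC_*,$$

where the second inequality follows from (10). The function $U(y)=\mathbb E\min(C_*,y)-\mathbb E\min(C,y)$ is thus nonnegative, and it is positive for large $y$. Therefore

$$G(s)-G_*(s)=\int_s^\infty2y^{-3}U(y)\,dy>0 .\qquad∎$$

The negative real axis contains all of harmonic thermodynamics. Give the particles of the scalar ideal gas unit mass and a pinning frequency $\omega_0>0$, and set $\hbar=k_B=1$. At temperature $T$, put $s_n=\omega_0^2+(2\pi nT)^2$. The quantum mean-square displacement is $T\sum_{n\in\mathbb Z}G(s_n)$. The product formula for $\sinh$ shows that the vibrational free energies per particle obey

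$$F_*-F=\frac T2\sum_{n\in\mathbb Z}\int_{s_n}^\infty\big[G(s)-G_*(s)\big]\,ds>0 .$$

At every $T>0$, then, the random graph underestimates the mean-square displacement and overestimates the free energy.

Theorem 2 also reaches inside the spectrum of a model with unstable modes. Multiply each scalar spring by an independent standard Cauchy variable $\xi_e$, and call the resulting matrix $M_\xi$. In a finite network, $(M_\xi-i\varepsilon)^{-1}$ is bounded and analytic in each $\xi_e$ in the lower half-plane. As in Lloyd's model [15], averaging sets $\xi_e=-i$, which gives $i(M+\varepsilon)^{-1}$. In the infinite-volume limit, the DOS at $\lambda=0$ with Lorentzian broadening $\varepsilon$ is therefore $G(\varepsilon)/\pi$. For this signed ideal gas, scrambling strictly lowers the DOS at zero for every resolution $\varepsilon>0$.

***Liquids.*** Consider now a translation-invariant grand-canonical Gibbs state with density $\rho>0$, activity $\zeta$, inverse temperature $\beta$ and even pair potential $v:\mathbb R^d\to[0,\infty]$. We view it from one of its particles, $o$, that is, under its Palm measure.

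**Theorem 3.** *For scalar springs in such a liquid, $C\preceq C_*$ for every $s>0$, where $C_*$ solves (3) with $m=\zeta e^{-\beta v}$.*

No restriction on the activity is needed. The spring function $f$ is subject only to our standing assumptions. For example, $d=1$ and $f=v''$ give the true Hessian of a fluid with $v=|r|^{-12}$.

*Proof.* Put $\kappa=e^{-\beta v}$. By the Georgii–Nguyen–Zessin identity [16], the particles other than $o$ follow the Gibbs law reweighted by $(\zeta/\rho)\prod_y\kappa(y)$. Condition on those outside a box containing $o$. Relative to a Poisson process of density $\zeta$, those inside then have a weight proportional to

$$\prod_xh(x)\kappa(x)\prod_{\{x,y\}}\kappa(x-y),\tag{12}$$

where $h\le1$ is the Boltzmann factor due to the exterior.

We realize this law inside $H_1$ by a birth-and-death construction of the kind used in Ref. [17]. Candidates are born in the box at rate $\zeta\,dx$ and die at rate one. A newborn at $x$ is declared *compatible* with each living candidate $y$, and with $y=o$, independently with probability $\kappa(x-y)$. It is *accepted* if it is compatible with $o$ and with all living accepted candidates, and also passes an independent test of probability $h(x)$.

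The process regenerates whenever the box is empty, and so has a stationary version. In that version, the living candidates and their compatible bonds form $H_1$ in the box. The accepted candidates follow a birth-and-death dynamics in detailed balance with (12), so they have that law. All accepted candidates are compatible with each other and with $o$. The liquid in the box is thus a subnetwork of $H_1$. Equation (2) and Theorem 2 give the result on letting the box grow. ∎

The intensity $\zeta e^{-\beta v}$ cannot in general be replaced by $\rho g^{(2)}$. To show this, we use the moments $\mu_n=\mathbb E\operatorname{Tr}(M^n)_{oo}$ of the DOS. When they are finite,

$$G(s)=\sum_{n=0}^N(-1)^n\mu_ns^{-n-1}+O(s^{-N-2}),\qquad s\to\infty.\tag{13}$$

Take hard spheres of unit diameter and $f=\mathbf 1_{1\le|r|\le2}$. If $D$ is the number of bonds at $o$, then $\mu_1=\mathbb ED$ and $\mu_2=\mathbb ED(D-1)+2\mathbb ED$. The tree with $m=\rho g^{(2)}$ has the same $\mu_1$, and for it $\mathbb ED(D-1)=(\mathbb ED)^2$.

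In the fluid, the $n$-point density of non-overlapping positions is $\zeta^n$ times the probability that no particle overlaps them. This equals $\zeta^n[1+O(\zeta)]$. As $\zeta\to0$, the ratio $\mathbb ED(D-1)/(\mathbb ED)^2$ therefore tends to the probability that two uniform points of the shell are more than a unit apart, which is less than one. By (13), $G(s)<G_*(s)$ for small $\zeta$ and large $s$, contrary to the bound.

***Zero modes.*** For central springs, the forces in a network are no longer a superposition of cycles, and the proof of (6) breaks down. The comparison nevertheless survives at zero frequency. Consider the ideal gas, and let $\gamma=\rho\,|\{f>0\}|$ be the mean number of bonds at a particle. With $X_q$ a Poisson variable of mean $\gamma q$, define

$$\Psi(q)=\mathbb E(d-X_q)_+-\frac\gamma2(1-q)^2 .$$

**Theorem 4.** *Consider central springs in an ideal gas with $d\ge2$. Let $f$ be bounded, compactly supported and positive on some open set. Then, at every density,*

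$$g_*(\{0\})\le\max_{0\le q\le1}\Psi(q)<g(\{0\}).\tag{14}$$

The value $\Psi(0)=d-\gamma/2$ is Maxwell's count of floppy modes per particle. The maximum improves on it by allowing for an overconstrained core. For Erdős–Rényi graphs, Peled [18] recently proved that the core count gives the exact asymptotic rank of the generic rigidity matrix. Our tree computation follows the method of Bordenave, Lelarge and Salez [19]. The new statement is the second inequality.

*Proof.* We begin with the tree. As $s\downarrow0$, $C_*$ decreases to a matrix $C_0\ge0$. Let $q$ be the probability that $C_0$ is invertible. Call a child *firm* if $a_j$ stays bounded. The direction of $b_j$ has a density and is independent of $C_j$, so almost surely a child is firm exactly when the limit of $C_j$ is invertible. The number $X$ of firm children is thus distributed as $X_q$, and only they contribute to $C_0$.

Now let $s\downarrow0$ in (4). If $X\le d$, every firm child has $a_j'\to\infty$ and contributes 1. If $X>d$, then $C_0$ is invertible and the firm children together contribute $\operatorname{Tr}C_0^{-1}C_0=d$. A child that is not firm contributes only when $a'_j$ also diverges. By the symmetrization used in (5), such children contribute $\frac\gamma2(1-q)^2$ on average. Each term in (4) lies in $[0,1]$, so dominated convergence gives

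$$g_*(\{0\})=\lim_{s\downarrow0}sG_*(s)=d-\mathbb E\min(X_q,d)-\frac\gamma2(1-q)^2=\Psi(q).$$

This proves the first inequality.

For the second, we need an analogue of (8). In a finite network, $M=\sum_eB_eB_e^T$, where $B_{ij}$ has the entry $b_{ij}$ at $i$, the entry $-b_{ij}$ at $j$, and zeros elsewhere. The rank $\operatorname{rk}$ of $M$ is the dimension of the span of the $B_e$. Almost surely, any $d$ bond directions at a particle are linearly independent.

Call a bond *redundant* if its vector lies in the span of the others. Let $K$ consist of the redundant bonds and their endpoints, let $|K|$ be its number of vertices, and let $c$ be the number of other bonds. Then $\operatorname{rk}=c+\operatorname{rk}K$. From now on, $\Delta_x$ and $\Delta_e$ denote losses of rank, so that $\sum_e\Delta_e=c$.

A redundant bond at $x$ occurs in a linear relation among redundant bonds. The component of that relation at $x$ involves at least $d+1$ of them. Their directions span $\mathbb R^d$, so deleting $x$ lowers $\operatorname{rk}K$ by at least $d$. Every non-redundant bond adds one unit to the loss at each of its two ends. Hence $\sum_x\Delta_x\ge2c+d|K|$, which gives

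$$\sum_x\Delta_x-\sum_e\Delta_e-\operatorname{rk}\ \ge\ d|K|-\operatorname{rk}K\ \ge\ n(K).\tag{15}$$

Here $n(K)$ is the number of connected components of $K$. The last inequality holds because each component can be translated freely.

Restrict $H_p$, without the added particle $o$, to a cube of volume $V$. Let $\bar r(p)=p\,\mathbb E\operatorname{rk}/(\rho V)$ be its mean rank per particle. To compare different $p$, start from an ideal gas of density $\rho/p$ and keep sites and bonds with probabilities $\sigma$ and $\tau=p/\sigma$. The result is $H_\tau$. Differentiating as in (9), we find that the derivative of $\mathbb E\operatorname{rk}/\sigma$ along this curve is $\sigma^{-2}$ times the mean of the left side of (15). Integration gives

$$\bar r(p)-\bar r(1)\ge\frac1{\rho V}\int_p^1\mathbb E\,n\big(K(H_\tau)\big)\,d\tau .\tag{16}$$

The right side stays positive in large volume. Choose two small disjoint balls such that $f>0$ between any point of one and any point of the other. Place a copy of them deep inside each cell of a fixed coarse grid. Uniformly for $\frac12\le\tau\le1$, a cell has positive probability of containing $2d+1$ particles in each ball, all bonds between the balls, and no other particles. This isolated cluster has more bonds than coordinates, so it contains a component of $K$. Hence there is a $\delta>0$ such that

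$$\bar r(1)\le\bar r(p)-\delta\qquad\text{for all }p\le\tfrac12\text{ and all large }V.\tag{17}$$

It remains to bound $\bar r(p)$. Counting bonds gives $\bar r(p)\le\gamma/2=d-\Psi(0)$. More generally, for any set $S$ of particles, the rank is at most $d|S|$ plus the number of bonds not contained in $S$. Let $S$ be the set that survives $t$ rounds of deleting all particles with at most $d$ remaining bonds.

On $H_*$, define $q_0=1$ and $q_{t+1}=\mathbb P(X_{q_t}\ge d)$. Then $q_t$ is the probability that a particle survives $t$ rounds when its parent is never deleted. The root lies in $S$ with probability $\mathbb P(X_{q_{t-1}}>d)$, and a given bond lies in $S$ with probability $q_t^2$. The sequence $q_t$ decreases to the largest solution $q_+$ of $q=\mathbb P(X_q\ge d)$. Membership in $S$ is a local property, so local convergence followed by $t\to\infty$ gives

$$\limsup_{p\to0}\,\limsup_{V\to\infty}\,\bar r(p)\le d\,\mathbb P(X_{q_+}>d)+\frac\gamma2(1-q_+^2)=d-\Psi(q_+).$$

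The equality follows from $\mathbb E\min(X_q,d)=d\,\mathbb P(X_q>d)+\gamma q\,\mathbb P(X_q<d)$.

We have $\Psi'(q)=\gamma[\mathbb P(X_q\ge d)-q]$. This vanishes at $0$ and is negative at $1$, and its derivative is unimodal and negative at $0$. So $\Psi'$ is positive on at most one interval, which ends at $q_+$. The maximum of $\Psi$ is therefore attained at $0$ or at $q_+$. By (17),

$$\liminf_{V\to\infty}\,[d-\bar r(1)]\ge\max\Psi+\delta .$$

Finally, $d-\bar r(1)$ is the mean number of zero modes per particle in the cube. It is at most $\mathbb E\operatorname{Tr}s(s+M)^{-1}/(\rho V)$, which tends to $sG(s)$ by Mecke's formula and monotone convergence of the stiffness. Letting $s\downarrow0$ completes the proof. ∎

Theorem 4 implies $G(s)>G_*(s)$ for small $s$. For central springs, this need not persist at large $s$. Take $d\ge2$ and $f=\mathbf 1_{1\le|r|\le1.4}$, and expand $\mu_n$ over sequences of $n$ bonds. By Mecke's formula, sequences whose bonds form a tree have the same total mean in the ideal gas and in $H_*$. The moments therefore agree for $n\le2$, and the third moments differ only through triangles.

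For two bonds meeting at an angle $\alpha$ we have $B_e\cdot B_{e'}=\cos\alpha$. A triangle thus contributes $6\cos\alpha_1\cos\alpha_2\cos\alpha_3$ to $\operatorname{Tr}M^3$. Triangles have positive density, and all of them are acute because $1.4^2<2$. Hence $\mu_3$ is larger for the ERM, and (13) gives $G(s)<G_*(s)$ for large $s$. For these springs, the error of the random-graph approximation changes sign at every density.

In summary, the random-graph equation is a rigorous bound for an ideal gas with nonnegative, integrable scalar springs. It bounds every increasing concave average of the local stiffness, because deleting a site costs at least as much conductance as the separate deletions of its incoming bonds add up to. The bound extends to repulsive liquids when $\rho g^{(2)}$ is replaced by $\zeta e^{-\beta v}$. For an ideal gas with bounded, finite-range central springs, it extends to the number of zero modes. Our two counterexamples show that neither the change of intensity nor the restriction to low frequency can simply be dropped. Whether the excess of unstable modes observed in Ref. [5] also reflects a general inequality remains open.
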